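# Quadratic Networks on Half the Ciphertext: Size-Optimal Functional Encryption for Quadratic Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional encryption lets a server run a quadratic neural network on an encrypted input without interaction. The schemes used for this task compute bilinear forms of two vectors, so an input $\vec x$ of dimension $n$ is encrypted as the pair $(\vec x,\vec x)$, at a cost of at least $4n$ group elements. We ask whether the second copy has to be paid for, and show that it does not.

We first build a public-key scheme for all quadratic forms, with keys of six group elements and ciphertexts of $2n+\lceil n/m\rceil+6$ group elements, for any $1\le m\le n$. It uses $2m$ pairings per hidden neuron and is adaptively secure in the generic bilinear group model. We then obtain $3n+9$ elements from standard assumptions, fewer than was known even in the generic model. Last, we prove that the constant 2 is asymptotically optimal for schemes that decrypt with a product of asymmetric pairings and a discrete logarithm, however they encode the plaintext.

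## 1 Introduction

In a functional encryption (FE) scheme [4], a key for a function $q$ turns an encryption of $\vec x$ into $q(\vec x)$ and discloses nothing else. Ryffel, Dufour-Sans, Gay, Bach and Pointcheval [11] used it to evaluate the first layers of a network with square activations on encrypted images. Their scheme refines that of Baltico et al. [2]. It computes bilinear forms $\vec x^\top\mathbf Q\vec y$ from ciphertexts of $4n+1$ group elements, and they apply it with $\vec y=\vec x$.

Gay [5], Gong and Qian [6] and Wee [14] have since obtained simulation security from standard assumptions, with ciphertexts approaching that size. To our knowledge, no pairing-based scheme secure against unbounded collusions goes below $4n$.

A network with square activations, however, has one input and needs only *symmetric* matrices. Can this symmetry shorten the ciphertext, and by how much?

### 1.1 Use cases

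**Encrypted inputs.** With a common pairing-friendly curve, a $28\times28$ image takes 226 kB once encrypted with the scheme of [11]. This much is sent and stored for every input, whereas the public key is distributed once.

**Models chosen after encryption.** A sender who knew the network could reduce the dimension before encrypting. This is not possible when the ciphertext must also serve models trained later. We therefore require one ciphertext to support every quadratic form.

### 1.2 Our contributions

We determine the leading constant in the ciphertext size of FE for quadratic forms with pairing-product decryption. Section 3 reaches $2n+7$ elements in the security model of [11]. Section 4 reaches $3n+9$ under the assumptions used in [6, 14]. Section 5 gives a lower bound of $(2-o(1))n$, which becomes $2n$ for affine encodings such as those of Table 1.

| Scheme | Ciphertext, $\mathbb G_1$ | Ciphertext, $\mathbb G_2$ | Key | Security | Assumption |
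|---|---|---|---|---|---|
| [2, Sec. 3] | $6n+1$ | $6n+1$ | 2 | selective IND | SXDH, 3-PDDH |
| [14] | $4n+2$ | $n$ | 2 | simulation | SXDH, bilateral DLIN |
| **Section 4** | $2n+9$ | $n$ | 9 | simulation | SXDH, bilateral DLIN |
| [2, Sec. 4] | $2n+1$ | $2n+1$ | 2 | adaptive IND | generic |
| [11] | $2n+1$ | $2n$ | 1 | adaptive IND | generic |
| **Section 3** | $n+\lceil n/m\rceil+6$ | $n$ | 6 | adaptive IND | generic |

*Table 1: Sizes in group elements, for quadratic forms in $n$ variables.*

Our starting point is to mask the two copies of $\vec x$ with opposite vectors, so that the cross terms cancel for symmetric matrices. Done directly, this leaks $\vec x$ through antisymmetric matrices. The main work is to close that leak with few extra elements.

Several ingredients come from earlier work. Publishing the powers of a secret with one power missing is due to Boneh, Gentry and Waters [3]. Section 4 follows the reduction from quadratic to inner-product FE developed in [9, 5, 6, 14]. It uses the inner-product scheme of [1], the simulation argument of [13], and Gay's idea of partially hiding the function [5]. Lower bounds for compact FE are known in a lattice framework [12], which does not cover pairings.

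## 2 Background Knowledge

### 2.1 Quadratic networks

We work modulo an odd prime $p$. A quadratic form with integer coefficients can then be written $q(\vec x)=\vec x^\top\mathbf Q\vec x$ with $\mathbf Q\in\mathbb Z_p^{n\times n}$ symmetric. Fixing one coordinate to 1 gives all polynomials of degree 2.

The encrypted network of [11] has $d$ hidden neurons and $\ell$ outputs
$$q_i(\vec x)=(\mathbf P\vec x)^\top\mathbf D_i(\mathbf P\vec x),$$
where $\mathbf P$ is a $d\times n$ matrix and each $\mathbf D_i$ is diagonal. As usual, inputs and coefficients are small enough for $q(\vec x)$ to be recovered by a discrete logarithm.

### 2.2 Bilinear groups

The groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ have order $p$ and generators $g_1,g_2,g_T$. We write $[y]_i=g_i^y$, entrywise for vectors and matrices. The pairing is asymmetric and maps $([y]_1,[y']_2)$ to $[yy']_T$. The notation $\langle\cdot,\cdot\rangle$ is the entrywise inner product of two vectors or two matrices.

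### 2.3 Functional encryption and security

An FE scheme consists of algorithms $\mathsf{SetUp}$, $\mathsf{Enc}$, $\mathsf{KeyGen}$ and $\mathsf{Dec}$. Each key comes with the description of its function, which is not counted in its size. The scheme is *perfectly correct* if decryption always returns $q(\vec x)$.

*IND-CPA security* says that two plaintexts cannot be told apart using keys whose functions agree on them. *Simulation security* says that the adversary's view can be produced from the function values alone. Both allow any polynomial number of keys. Appendix A gives the definitions and assumptions.

## 3 Encrypting with Two Elements per Coordinate

### 3.1 Main ideas

**A difference of squares.** For symmetric $\mathbf Q$ and any mask $\vec u$,
$$(\vec x+\vec u)^\top\mathbf Q(\vec x-\vec u)=q(\vec x)-q(\vec u).$$
If $\vec u$ lies in a fixed secret space of constant dimension, a few group elements suffice to cancel $q(\vec u)$. This suggests sending $[\alpha(\vec x+\vec u)]_1$ and $[\alpha^{-1}(\vec x-\vec u)]_2$. The random scalar $\alpha$ prevents the two vectors from being added in $\mathbb G_T$.

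**The antisymmetric leak.** This attempt is insecure. Pairing all coordinates gives a matrix with antisymmetric part $[\vec u\vec x^\top-\vec x\vec u^\top]_T$. That form vanishes on the hyperplane orthogonal to $\vec x$, so anyone can test a guess of $\vec x$.

**Shifting one copy.** We therefore add to the $\mathbb G_2$ copy a fixed vector $\vec s_0$ that is not available in $\mathbb G_2$. If $\vec a$ is the $\mathbb G_1$ copy, undoing the shift requires $[\vec a\vec s_0^\top]_T$. We let the decryptor compute only a masked version $[(\vec a+\gamma\vec w)\vec s_0^\top]_T$. Keys remove the mask along symmetric matrices, and the antisymmetric part stays covered.

**Reusing the other copy.** Since $[\vec a]_1$ is already in the ciphertext, this correction needs no third encoding of $\vec x$. One masked checksum per block of $m$ coordinates is enough.

### 3.2 The scheme

Cut $\{1,\dots,n\}$ into $k=\lceil n/m\rceil$ blocks of size at most $m$. Let $\mathrm{bl}(i)$ be the block containing $i$, and $\pi(i)\in\{1,\dots,m\}$ the position of $i$ in it. Given $\tau\in\mathbb Z_p^*$ and $\vec v\in\mathbb Z_p^k$, define a $k\times n$ matrix $\mathbf H$ and a vector $\vec w\in\mathbb Z_p^n$ by
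$$(\mathbf H\vec y)_c=\sum_{i:\,\mathrm{bl}(i)=c}\tau^{\pi(i)}y_i,\qquad w_i=\tau^{-\pi(i)}v_{\mathrm{bl}(i)}.$$
Let $E=\{-m,\dots,m-1\}\setminus\{0\}$. The scheme is given in Figure 1.

---

**$\mathsf{SetUp}$.** Sample $\vec s_0,\vec s_1,\vec s_2$ of length $n$, $\vec v$ of length $k$, and scalars $\tau,\delta_0,\dots,\delta_5$, with all entries uniform in $\mathbb Z_p^*$. They form $\mathsf{msk}$. The public key contains:

- in $\mathbb G_1$: $[\vec s_i]_1$ and $[\mathbf H\vec s_i]_1$ for $0\le i\le2$, $[\tau^e]_1$ for $1\le e\le m$, $[\vec v]_1$, and $[\delta_j]_1$ for $0\le j\le5$;
- in $\mathbb G_2$: $[\vec s_1]_2$, $[\vec s_2]_2$, and $[\tau^e\vec s_0]_2$ for $e\in E$.

**$\mathsf{Enc}(\mathsf{pk},\vec x)$.** Sample $\alpha,r,\gamma\in\mathbb Z_p^*$. With $\vec z=r\vec s_1+r^2\vec s_2$ and $\vec u=\vec s_0+\vec z$, set
$$\vec a=\alpha\vec x+\alpha^2\vec u,\qquad \vec b=\alpha^{-1}\vec x-\vec z,\qquad \vec h=\mathbf H\vec a+\gamma\vec v.$$
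Let $\rho_j=\alpha^2r^j$ for $0\le j\le4$, and $\rho_5=\gamma$. Return
$$\mathsf{ct}=\big([\vec a]_1,\ [\vec h]_1,\ ([\delta_j\rho_j]_1)_{0\le j\le5},\ [\vec b]_2\big).$$

**$\mathsf{KeyGen}(\mathsf{msk},q)$.** Return $\mathsf{dk}_q=([\mu_j(\mathbf Q)/\delta_j]_2)_{0\le j\le5}$, where
$$\mu_j(\mathbf Q)=\sum_{\substack{0\le i,i'\le2\\ i+i'=j}}\vec s_i^\top\mathbf Q\vec s_{i'}\quad(0\le j\le4),\qquad \mu_5(\mathbf Q)=\vec w^\top\mathbf Q\vec s_0.$$

**$\mathsf{Dec}(\mathsf{pk},\mathsf{ct},\mathsf{dk}_q)$.** Let $\mathbf Y=\vec a\vec b^\top-(\vec a+\gamma\vec w)\vec s_0^\top$. Using (1) below, compute
$$\Big[\langle\mathbf Q,\mathbf Y\rangle+\sum_{j=0}^5\rho_j\mu_j(\mathbf Q)\Big]_T$$
and return its logarithm in base $g_T$.

---

*Figure 1: FE for quadratic forms, with block size $m$.*

**Computing with $\mathbf Y$.** For a known vector $\vec y$ and $e\in E$, let
$$T_e(\vec y)=\sum_{i:\,\pi(i)=-e}y_i\,h_{\mathrm{bl}(i)}\;-\sum_{\substack{i,i':\ \mathrm{bl}(i)=\mathrm{bl}(i')\\ \pi(i')-\pi(i)=e}}y_i\,a_{i'}.$$
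The decryptor can compute $[T_e(\vec y)]_1$ from the ciphertext. For all $\vec y,\vec y'$ we have
$$\vec y^\top\mathbf Y\vec y'=\langle\vec y,\vec a\rangle\langle\vec y',\vec b\rangle-\sum_{e\in E}T_e(\vec y)\,\langle\vec y',\tau^e\vec s_0\rangle,\tag{1}$$
and the right-hand side takes $2m$ pairings.

**Theorem 3.1 (Security, correctness and cost).** *For every $1\le m\le n$, the scheme of Figure 1:*

- *is adaptively IND-CPA secure in the generic bilinear group model: an adversary that receives or computes $N$ group elements in total has advantage at most $(3m+15)N^2/p$;*
- *is perfectly correct;*
- *has ciphertexts in $\mathbb G_1^{n+k+6}\times\mathbb G_2^n$, keys in $\mathbb G_2^6$, and a public key of $O(mn)$ elements;*
- *decrypts any quadratic form with $n+k+6$ pairings, and all outputs of a network with $2md+6\ell$ pairings.*

The proof, including that of (1), is in Appendix B.

With $m=1$, the ciphertext has $3n+6$ elements and a neuron costs two pairings, as in [11]. Any slowly growing $m$ gives $(2+o(1))n$ elements, and $m=n$ gives $2n+7$. The final logarithm is always in base $g_T$, so precomputed tables still apply.

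## 4 Three Elements per Coordinate from Standard Assumptions

Opposite masks also help outside the generic model. We now send $\vec a=\vec x+\vec u$ and $\vec b=\vec x-\vec u+\rho\vec s$, where $\rho\vec s$ covers the antisymmetric leak. An inner-product scheme removes the remaining terms.

In [14], the mask that must be pseudorandom in both groups is the expensive one: its cross term costs $2n$ elements. Here that cross term cancels. The new difficulty is that $q(\vec u)$ is quadratic in the secret behind $\vec u$, so a reduction cannot compute the obvious key for it. We write this term in a form that is linear in the challenge matrix, and hide the part of that form which honest ciphertexts never use.

---

**$\mathsf{SetUp}$.** Sample a DLIN matrix $\mathbf A\in\mathbb Z_p^{3\times2}$ (Appendix A.2), and uniform
$$\mathbf V\in\mathbb Z_p^{n\times3},\quad \vec s\in\mathbb Z_p^n,\quad \mathbf\Omega\in\mathbb Z_p^{2\times3},\quad \mathbf W\in\mathbb Z_p^{(n+7)\times2},\quad \eta\in\mathbb Z_p.$$
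They form $\mathsf{msk}$. With $\mathbf U=\mathbf V\mathbf A$ and $\vec t=(1,\eta)^\top$, publish
$$[\mathbf U]_1,\ [\mathbf A]_1,\ [\mathbf\Omega\mathbf A]_1,\ [\vec t]_1,\ [\mathbf W\vec t]_1,\ [\mathbf U]_2,\ [\vec s]_2.$$

**$\mathsf{Enc}(\mathsf{pk},\vec x)$.** Sample $\vec r\in\mathbb Z_p^2$ and $\rho,\gamma\in\mathbb Z_p$. Set
$$\vec u=\mathbf U\vec r,\qquad \vec a=\vec x+\vec u,\qquad \vec b=\vec x-\vec u+\rho\vec s,\qquad \mathbf R=\vec r\,(\mathbf A\vec r)^\top.$$
View $\vec\xi=(\rho\vec a,\ \mathbf R,\ \langle\mathbf\Omega,\mathbf R\rangle)$ as a vector of length $n+7$. Return
$$\mathsf{ct}=\big([\vec a]_1,\ [\vec c_0]_1,\ [\vec c]_1,\ [\vec b]_2\big),\qquad \vec c_0=\gamma\vec t,\quad \vec c=\vec\xi+\mathbf W\vec c_0.$$

**$\mathsf{KeyGen}(\mathsf{msk},q)$.** Sample $\kappa\in\mathbb Z_p$. Set
$$\mathbf K=\kappa\mathbf\Omega-\mathbf U^\top\mathbf Q\mathbf V,\qquad \vec f=(\mathbf Q\vec s,\ \mathbf K,\ -\kappa),\qquad \vec\sigma=\mathbf W^\top\vec f.$$
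Return $\mathsf{dk}_q=([\mathbf K]_2,[\kappa]_2,[\vec\sigma]_2)$.

**$\mathsf{Dec}(\mathsf{pk},\mathsf{ct},\mathsf{dk}_q)$.** Rebuild $[\vec f]_2$ from $\mathsf{pk}$ and $\mathsf{dk}_q$. Return the logarithm of
$$\big[\vec a^\top\mathbf Q\vec b-\langle\vec c,\vec f\rangle+\langle\vec c_0,\vec\sigma\rangle\big]_T.$$

---

*Figure 2: FE for quadratic forms from standard assumptions.*

**Theorem 4.1 (Security, correctness and cost).** *The scheme of Figure 2:*

- *is semi-adaptively simulation secure under SXDH and bilateral DLIN;*
- *is perfectly correct;*
- *has ciphertexts in $\mathbb G_1^{2n+9}\times\mathbb G_2^n$, keys in $\mathbb G_2^9$, and a public key of $O(n)$ elements;*
- *decrypts all outputs of a network with $2d+9\ell$ pairings.*

The proof is in Appendix C.

## 5 Two Elements per Coordinate Are Necessary

Consider ciphertexts $([\vec c_1]_1,[\vec c_2]_2,[\vec c_T]_T)$ with parts of lengths $L_1,L_2,L_T$. Write $\vec c=(\vec c_1,\vec c_2,\vec c_T)$ and $L=L_1+L_2+L_T$. A product of pairings of linear combinations of ciphertext and key elements has an exponent of the form
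$$(1,\vec c_1)^\top\mathbf N\,(1,\vec c_2)+\langle\vec\lambda,\vec c_T\rangle.\tag{2}$$

We say that a scheme has *pairing-product decryption* if the following holds once the public key and the functional keys are fixed. There are polynomials $F_q$ and $G$ of the form (2), with $G$ independent of $q$, such that every encryption of $\vec x$ satisfies
$$G(\vec c)\ne0\qquad\text{and}\qquad F_q(\vec c)=q(\vec x)\,G(\vec c).$$
In other words, $q(\vec x)$ is the logarithm of $[F_q(\vec c)]_T$ in base $[G(\vec c)]_T$. All the schemes of Table 1 have this property.

**Theorem 5.1 (Lower bound).** *Consider a scheme with pairing-product decryption that supports the forms $x_ix_j$ on plaintexts in $S^n$, where $S\subseteq\mathbb Z_p$ and $|S|\ge3$.*

- *If $G$ is constant and $\vec c$ is an affine function of $\vec x$ for fixed coins, then $L_1\ge n$ and $L_2\ge n$.*
- *With no assumption on the encryption algorithm,*
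$$\min(L_1,L_2)\ \ge\ n-\sqrt{2L+2}-\frac{L+n}{\log_3|S|}.$$
*In particular, $L\ge(2-o(1))n$ as $n$ and $|S|$ tend to infinity.*

By the first part, Figure 1 with $m=n$ is within seven elements of the best possible affine scheme.

The second part matters because a group element has room for many pixels, and an encryptor might pack them or precompute some products. Such encodings cannot improve the leading constant, even when $|S|$ is tiny compared with $p$. The proof is in Appendix D.

## 6 Concrete Sizes

Table 2 uses the dimensions of [11]: $n=785$ including the bias, $d=40$ and $\ell=4$. Elements of $\mathbb G_1$ and $\mathbb G_2$ take 48 and 96 bytes, as on the curve BLS12-381. The entries are counts derived from the schemes, which we have not implemented.

| Scheme | Ciphertext elements | Ciphertext size | Pairings | Public key elements |
|---|---|---|---|---|
| [11] | 3141 | 226.1 kB | 84 | 1570 |
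| Figure 2 | 2364 | 151.2 kB | 116 | 4729 |
| Figure 1, $m=1$ | 2361 | 151.0 kB | 104 | 7857 |
| Figure 1, $m=2$ | 1969 | 132.2 kB | 184 | 7860 |
| Figure 1, $m=5$ | 1733 | 120.9 kB | 424 | 11629 |
| Figure 1, $m=n$ | 1577 | 113.4 kB | 3168 | $1.24\cdot10^6$ |
| Affine lower bound | 1570 | 113.0 kB | | |

*Table 2: Cost of one encrypted image.*

A third of the bytes can be saved with about the same number of pairings, while also dropping the generic model. Blocks of size 5 come within 7% of the affine lower bound. The price is a larger public key and $O(mnd)$ scalar multiplications to evaluate the first layer. We do not claim faster encryption.

## 7 Conclusion

Treating a quadratic network as a bilinear form doubles the ciphertext unnecessarily. Two group elements per input coordinate suffice, with constant-size keys, and pairing-product decryption cannot do asymptotically better.

We leave open whether $(2+o(1))n$ can be reached from standard assumptions, or with a constant number of pairings per neuron. Our method gives no saving for bilinear forms in two independent vectors, and we do not know whether $4n$ is optimal there.

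## A Definitions and Tools

### A.1 Security notions

**Adaptive IND-CPA security.** The adversary receives $\mathsf{pk}$, chooses $\vec x^{(0)},\vec x^{(1)}$, and receives an encryption of $\vec x^{(\beta)}$ for a random bit $\beta$. It may request keys before and after the challenge, provided that $q(\vec x^{(0)})=q(\vec x^{(1)})$ for every requested $q$. Its advantage is its probability of guessing $\beta$, minus $1/2$.

**Generic model.** As in [10, 11], the adversary holds handles to group elements. It uses oracles for the group operations, the pairing and equality tests.

**Semi-adaptive simulation security.** The adversary receives $\mathsf{pk}$, chooses $\vec x$, receives its encryption, and then requests keys adaptively. Its view must be computationally indistinguishable from one produced by an efficient stateful simulator. The simulator is not given $\vec x$, and learns only $q$ and $q(\vec x)$ at each request.

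### A.2 Assumptions

SXDH states that DDH holds in $\mathbb G_1$ and in $\mathbb G_2$. We use the following standard consequence, obtained by a hybrid argument. For uniform vectors $\vec y,\vec y'$ of polynomial lengths and a uniform matrix $\mathbf Z$,
$$([\vec y]_2,[\vec y\,\vec y'^\top]_2)\ \approx\ ([\vec y]_2,[\mathbf Z]_2).\tag{3}$$

A DLIN matrix $\mathbf A$ has rows $(\theta_1,0)$, $(0,\theta_2)$ and $(1,1)$, with $\theta_1,\theta_2$ uniform in $\mathbb Z_p^*$. Bilateral DLIN states that, given $[\mathbf A]_1,[\mathbf A]_2,[\vec\zeta]_1,[\vec\zeta]_2$, one cannot distinguish $\vec\zeta=\mathbf A\vec r$ for uniform $\vec r$ from a uniform $\vec\zeta\in\mathbb Z_p^3$.

### A.3 An algebraic lemma

**Lemma A.1.** *Let $\vec y_1,\dots,\vec y_t$ be vectors of $n$ indeterminates each, all distinct, over a commutative ring. Let $\vec B$ be a vector of $n$ polynomials of total degree less than $t$ in these indeterminates. If $\vec y_i^\top\vec B=0$ for every $i$, then $\vec B=0$.*

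*Proof.* Split $\vec B$ into components that are homogeneous in each $\vec y_i$. Each component satisfies the same equations. Since its total degree is less than $t$, it does not involve some $\vec y_i$. The equation for that $i$ then forces all its entries to vanish. ∎

## B Proof of Theorem 3.1

### B.1 Correctness and cost

Every ciphertext exponent is a linear combination of 1 and public-key exponents in the same group, with coefficients known to the encryptor. So $\mathsf{Enc}$ can be run from $\mathsf{pk}$. The sizes can be read from Figure 1.

For each $i$, the definition of $\vec h$ gives
$$\tau^{-\pi(i)}h_{\mathrm{bl}(i)}-\sum_{\substack{i'\ne i\\ \mathrm{bl}(i')=\mathrm{bl}(i)}}\tau^{\pi(i')-\pi(i)}a_{i'}=a_i+\gamma w_i.$$
All exponents of $\tau$ displayed on the left belong to $E$. Multiplying by $y_i$ and summing over $i$ yields $\sum_{e\in E}\tau^eT_e(\vec y)=\langle\vec y,\vec a+\gamma\vec w\rangle$, which proves (1).

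Next, $\vec b-\vec s_0=\alpha^{-1}\vec x-\vec u$. Since $\mathbf Q$ is symmetric,
$$\langle\mathbf Q,\mathbf Y\rangle=(\alpha\vec x+\alpha^2\vec u)^\top\mathbf Q(\alpha^{-1}\vec x-\vec u)-\gamma\,\vec w^\top\mathbf Q\vec s_0=q(\vec x)-\alpha^2q(\vec u)-\gamma\mu_5(\mathbf Q).$$
As $q(\vec u)=\sum_{j=0}^4r^j\mu_j(\mathbf Q)$, we obtain
$$\langle\mathbf Q,\mathbf Y\rangle+\sum_{j=0}^5\rho_j\mu_j(\mathbf Q)=q(\vec x).\tag{4}$$

The sum over $j$ takes six pairings. By (1), $\langle\mathbf Q,\mathbf Y\rangle$ is a linear form in $(\vec a,\vec h)$ whose coefficients are computable in $\mathbb G_2$, so it takes $n+k$ pairings.

For a network, evaluate (1) once for each row of $\mathbf P$, with $\vec y=\vec y'$ equal to that row. Each $\langle\mathbf P^\top\mathbf D_i\mathbf P,\mathbf Y\rangle$ is a known linear combination of these $d$ values. The total is $2md+6\ell$ pairings.

### B.2 Security

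As in [2, 11], we first move to a symbolic game and then prove an algebraic statement about it.

In the symbolic game, the entries of $\mathsf{msk}$ and the challenge coins $\alpha,r,\gamma$ are indeterminates. Each handle stands for a Laurent polynomial over $\mathbb Z_p$, and equality tests compare these polynomials.

Exponents in $\mathbb G_1$ are polynomials of degree at most $m+6$. Exponents in $\mathbb G_2$ become polynomials of degree at most $2m+9$ after multiplication by $\alpha\tau^m\delta_0\cdots\delta_5$. Hence every exponent, in any of the three groups, becomes a polynomial of degree at most $3m+15$ after that multiplication.

Sample the values of the indeterminates in $\mathbb Z_p^*$, independently of the symbolic game. The real game with these values gives the same answers, unless two distinct Laurent polynomials held by the adversary take the same value. By the Schwartz–Zippel lemma, this has probability at most
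$$\binom N2\frac{3m+15}{p-1}\le\frac{(3m+15)N^2}{p}.$$
It remains to show that the symbolic view does not depend on $\beta$.

A *test* $\Phi$ is a formal $\mathbb Z_p$-linear combination of products of one $\mathbb G_1$ element and one $\mathbb G_2$ element. The factors are taken from the generators, the public key, the challenge and the keys issued so far. We write $\Phi(\vec x)$ for its Laurent polynomial when the challenge encrypts $\vec x$.

Every equality query asks whether some test vanishes. For a query in a source group, multiply by the generator of the other one. By induction on the queries, the following lemma therefore completes the proof.

**Lemma B.1 (Symbolic security).** *Suppose that $q(\vec x)=q(\vec x')$ for every issued key. If $\Phi(\vec x)=0$, then $\Phi(\vec x')=0$.*

*Proof.* Let $\mathcal Q$ be the span of the matrices of the issued keys. Its elements are symmetric, and their forms agree on $\vec x$ and $\vec x'$. Define two $\mathbb Z_p$-vector spaces:

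- $\mathcal P_1$ is spanned by 1, by $\tau,\dots,\tau^m$, and by the entries of $\vec s_i$, $\mathbf H\vec s_i$ ($0\le i\le2$) and $\vec v$;
- $\mathcal P_2$ is spanned by 1 and by the entries of $\vec s_1$, $\vec s_2$ and $\tau^e\vec s_0$ ($e\in E$).

Elements of these spaces, and the $\mu_j(\mathbf Q)$, involve neither $\alpha,r,\gamma$ nor the plaintext.

Each product in a test carries one monomial in the variables $\delta_j$. This monomial is $\delta_j/\delta_{j'}$ with $j\neq j'$, or $\delta_j$, or $1/\delta_j$, or 1. Grouping the products accordingly splits $\Phi$ into tests that each vanish at $\vec x$, so we may treat the four cases separately.

**Case $\delta_j/\delta_{j'}$.** None of $\vec a,\vec h,\vec b$ occurs, so the value does not depend on the plaintext.

**Case $\delta_j$.** Here
$$\Phi/\delta_j=(\vec\lambda^\top\vec b+C)+\rho_j(\vec\lambda'^\top\vec b+C'),$$
with $\vec\lambda,\vec\lambda'\in\mathbb Z_p^n$ and $C,C'\in\mathcal P_2$. The two summands share no monomial: they are separated by their degree in $\alpha$ if $j\le4$, and in $\gamma$ if $j=5$. So both brackets vanish. Their coefficients of $r$ are $-\vec\lambda^\top\vec s_1$ and $-\vec\lambda'^\top\vec s_1$. Hence $\vec\lambda=\vec\lambda'=0$, and the value does not depend on the plaintext.

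**Case $1/\delta_j$.** Here
$$\delta_j\Phi=\vec a^\top\vec B+\vec h^\top\vec B'+C=\vec a^\top(\vec B+\mathbf H^\top\vec B')+\gamma\,\vec v^\top\vec B'+C.$$
The entries of $\vec B,\vec B'$ lie in $\mu_j(\mathcal Q)$, and $C$ involves neither $\alpha,r,\gamma$ nor the plaintext.

The coefficient of $\alpha^2r^i$ gives $\vec s_i^\top(\vec B+\mathbf H^\top\vec B')=0$ for $i=0,1,2$. The vector in parentheses has degree at most 2 in $\vec s_0,\vec s_1,\vec s_2$, so it is zero by Lemma A.1. Again the value does not depend on the plaintext.

**Case 1.** The test has the form
$$\Phi=\vec a^\top\mathbf M\vec b+\vec a^\top\vec B+\vec h^\top(\mathbf M'\vec b+\vec B')+\vec A^\top\vec b+\sum_{j=0}^5\rho_j\mu_j(\mathbf Q_j)+C.\tag{5}$$
Here $\mathbf M,\mathbf M'$ are matrices over $\mathbb Z_p$, and $\mathbf Q_j\in\mathcal Q$. The entries of $\vec A$ are in $\mathcal P_1$, and those of $\vec B,\vec B'$ are in $\mathcal P_2$. The term $C$ involves neither $\alpha,r,\gamma$ nor the plaintext.

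By (1), the left side of (4) for the matrix $\mathbf Q_5$, minus the constant $\vec x^\top\mathbf Q_5\vec x$, is a test of the form (5). It vanishes at both $\vec x$ and $\vec x'$. After subtracting it from $\Phi$, we may assume that $\mathbf Q_5=0$. We now show that all terms involving the plaintext are zero.

*Step 1: the checksums.* The coefficient of $\gamma$ in $\Phi(\vec x)$ is $\vec v^\top(\mathbf M'\vec b+\vec B')$. The vector in parentheses does not involve $\vec v$, so it is zero. Its coefficient of $r$ is $-\mathbf M'\vec s_1$. Hence $\mathbf M'=0$, and then $\vec B'=0$.

*Step 2: the term $\vec a^\top\vec B$.* The coefficient of $\alpha^2$ now gives
$$\vec u^\top\vec B-\vec u^\top\mathbf M\vec z+\sum_{j=0}^4r^j\mu_j(\mathbf Q_j)=0.\tag{6}$$
Write $\vec B=\vec B_0+\sum_{e\in E}\tau^e\vec B_e$, where $\vec B_0$ is affine in $\vec s_1,\vec s_2$ and each $\vec B_e$ with $e\in E$ is linear in $\vec s_0$. The vector $\vec B_0$ is free of $\vec s_0$ because $0\notin E$.

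For $e\in E$, the coefficient of $\tau^er$ in (6) is $\vec s_1^\top\vec B_e$, so $\vec B_e=0$. The coefficient of $r^0$ is then $\vec s_0^\top\vec B_0+\vec s_0^\top\mathbf Q_0\vec s_0$. Its part of degree 1 in $\vec s_0$ gives $\vec B_0=0$.

*Step 3: the term $\vec a^\top\mathbf M\vec b$.* The coefficient of $r^2$ in (6) is now
$$\vec s_0^\top(2\mathbf Q_2-\mathbf M)\vec s_2+\vec s_1^\top(\mathbf Q_2-\mathbf M)\vec s_1=0.$$
The first term gives $\mathbf M=2\mathbf Q_2$, and the second then gives $\vec s_1^\top\mathbf Q_2\vec s_1=0$. Since $\mathbf Q_2$ is symmetric and $p$ is odd, $\mathbf Q_2=0$. Hence $\mathbf M=0$.

*Step 4: the term $\vec A^\top\vec b$.* The coefficient of $\alpha^0$ is now $C-\vec A^\top(r\vec s_1+r^2\vec s_2)$. Thus $\vec s_1^\top\vec A=\vec s_2^\top\vec A=0$. As $\vec A$ has degree at most 1 in $\vec s_1,\vec s_2$, Lemma A.1 gives $\vec A=0$.

What remains of (5) does not depend on the plaintext, so $\Phi(\vec x')=\Phi(\vec x)=0$. ∎

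## C Proof of Theorem 4.1

### C.1 Correctness and cost

The encryptor can compute $[\vec\xi]_1$ from $[\mathbf U]_1$, $[\mathbf A]_1$ and $[\mathbf\Omega\mathbf A]_1$, because $\langle\mathbf\Omega,\mathbf R\rangle=\vec r^\top\mathbf\Omega\mathbf A\vec r$. In $\langle\vec\xi,\vec f\rangle$ the terms in $\kappa$ cancel, leaving
$$\langle\vec\xi,\vec f\rangle=\rho\,\vec a^\top\mathbf Q\vec s-\vec r^\top\mathbf U^\top\mathbf Q\mathbf V\mathbf A\vec r=\rho\,\vec a^\top\mathbf Q\vec s-q(\vec u).$$
By symmetry of $\mathbf Q$, we have $\vec a^\top\mathbf Q\vec b=q(\vec x)-q(\vec u)+\rho\,\vec a^\top\mathbf Q\vec s$. Therefore
$$\langle\vec\xi,\vec f\rangle=\vec a^\top\mathbf Q\vec b-q(\vec x).\tag{7}$$
Correctness follows, since $\langle\vec c,\vec f\rangle-\langle\vec c_0,\vec\sigma\rangle=\langle\vec\xi,\vec f\rangle$.

For a network, let $\vec c\,'$ be the first $n$ entries of $\vec c$. Pair $[\mathbf P\vec a]_1$ with $[\mathbf P\vec b]_2$, and $[\mathbf P\vec c\,']_1$ with $[\mathbf P\vec s]_2$, coordinate by coordinate. These $2d$ pairings serve all outputs. Each output needs nine more, one per key element.

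### C.2 Security

Let $\mathsf{Exp}_0$ be the real experiment. Each experiment below modifies the previous one.

**$\mathsf{Exp}_1$.** The vector $\vec c_0$ is uniform outside the span of $\vec t$, and still $\vec c=\vec\xi+\mathbf W\vec c_0$.

Both $\vec t$ and $\vec c_0$ occur only in $\mathbb G_1$, and linearly. So this change is indistinguishable under DDH in $\mathbb G_1$, up to a statistical error $1/p$.

**$\mathsf{Exp}_2$.** Let $\vec t^{\,*}$ satisfy $\langle\vec t^{\,*},\vec t\rangle=0$ and $\langle\vec t^{\,*},\vec c_0\rangle=1$. The ciphertext and keys now use
$$\vec c=\mathbf W\vec c_0,\qquad \vec\sigma=\mathbf W^\top\vec f-\big(\vec a^\top\mathbf Q\vec b-q(\vec x)\big)\,\vec t^{\,*}.\tag{8}$$

By (7), this is the result of replacing $\mathbf W$ with $\mathbf W-\vec\xi\,(\vec t^{\,*})^\top$. The replacement fixes $\mathbf W\vec t$ and shifts $\mathbf W\vec c_0$ by $-\vec\xi$. The adversary chooses $\vec x$ after seeing only $\mathsf{pk}$. So $\mathbf W\vec c_0$ is uniform given $\vec\xi$, $\mathbf W\vec t$ and all randomness other than $\mathbf W$. The two experiments are thus identically distributed.

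From now on, $\rho$ and $\vec r$ are used only through $\vec a$ and $\vec b$.

**$\mathsf{Exp}_3$.** The vector $\vec b$ is uniform.

We apply (3) to $([\vec s]_2,[\rho\vec s]_2)$. The reduction samples everything else, so it knows $\vec a$ over $\mathbb Z_p$. It can therefore compute $[\vec b]_2$, $[\vec f]_2$ and $[\vec a^\top\mathbf Q\vec b]_2$, and hence the keys in (8).

**$\mathsf{Exp}_4$.** We set $\vec a=\vec x+\mathbf V\vec\zeta$ with $\vec\zeta$ uniform in $\mathbb Z_p^3$, in place of $\vec\zeta=\mathbf A\vec r$.

This follows from bilateral DLIN. The reduction samples everything except $\mathbf A$ and $\vec\zeta$, so it knows $\mathbf V,\mathbf\Omega,\mathbf W$ and $\vec b$ over $\mathbb Z_p$. Every exponent in the view is then a known affine function of $(\mathbf A,\vec\zeta)$. In particular, this holds for $\mathbf K=\kappa\mathbf\Omega-\mathbf A^\top\mathbf V^\top\mathbf Q\mathbf V$ and for $\vec a^\top\mathbf Q\vec b$.

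**$\mathsf{Exp}_5$.** Fix $\vec\nu\ne0$ with $\vec\nu^\top\mathbf A=0$. Each key now uses a fresh uniform $\vec\omega\in\mathbb Z_p^2$ and
$$\mathbf K=\kappa\mathbf\Omega-\mathbf U^\top\mathbf Q\mathbf V+\vec\omega\,\vec\nu^\top.$$
The vectors $\vec f$ and $\vec\sigma$ are computed from this $\mathbf K$, using (8).

To justify this step, sample $\mathbf\Omega$ in $\mathsf{Exp}_4$ as $\mathbf\Omega'+\vec\omega_0\vec\nu^\top$, with $\mathbf\Omega'$ and $\vec\omega_0$ uniform. The public key does not depend on $\vec\omega_0$, since $\mathbf\Omega\mathbf A=\mathbf\Omega'\mathbf A$. Neither does the ciphertext. Each key lies in $\mathbb G_2$ and is an affine function of its pair $(\kappa,\kappa\vec\omega_0)$.

Apply (3), with $\vec y$ the list of all the $\kappa$ and $\vec y'=\vec\omega_0$. This replaces the products $\kappa\vec\omega_0$ with independent uniform vectors. Renaming $\mathbf\Omega'$ as $\mathbf\Omega$ gives $\mathsf{Exp}_5$.

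**$\mathsf{Exp}_6$.** The vector $\vec a$ is uniform.

Sample $\mathbf V$ in $\mathsf{Exp}_5$ as $\mathbf V'+\vec v\,\vec\nu^\top$, with $\mathbf V'$ and $\vec v\in\mathbb Z_p^n$ uniform. Then $\mathbf U=\mathbf V'\mathbf A$, so $\mathsf{pk}$ and $\vec x$ are independent of $\vec v$. In each key,
$$\mathbf K=\kappa\mathbf\Omega-\mathbf U^\top\mathbf Q\mathbf V'+(\vec\omega-\mathbf U^\top\mathbf Q\vec v)\,\vec\nu^\top.$$
The vector in parentheses is uniform given $\vec v$ and everything sampled earlier, so it may be sampled directly. After this, $\vec v$ is used only through
$$\vec a=\vec x+\mathbf V'\vec\zeta+\langle\vec\nu,\vec\zeta\rangle\,\vec v.$$
This vector is uniform unless $\langle\vec\nu,\vec\zeta\rangle=0$, which has probability $1/p$. Renaming $\mathbf V'$ as $\mathbf V$ shows that $\mathsf{Exp}_5$ and $\mathsf{Exp}_6$ are at statistical distance at most $1/p$.

The challenger of $\mathsf{Exp}_6$ is efficient and uses $\vec x$ only through the values $q(\vec x)$ in (8). It is the required simulator. ∎

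## D Proof of Theorem 5.1

Fix the public key and one key for each form $x_ix_j$ with $i\le j$. Let $F_{ij}$ be the corresponding polynomial.

### D.1 Affine encodings

Fix the coins of encryption. The polynomial $F_{ii}(\vec c(\vec x))-Gx_i^2$ has degree at most 2 and vanishes on $S^n$. Since $|S|\ge3$, it is zero.

Suppose that $L_1<n$. Then $\vec c_1$ is constant along some line $\{t\vec y\}$ with $\vec y\ne0$. By (2), $F_{ii}(\vec c(t\vec y))$ has degree at most 1 in $t$. But it equals $Gy_i^2t^2$, a contradiction for any $i$ with $y_i\ne0$. The same argument applies to $L_2$.

### D.2 Arbitrary encodings

We work over the algebraic closure of $\mathbb Z_p$. The degree of an affine algebraic set is the sum of the degrees of its irreducible components. We use two classical facts, valid in every characteristic.

- **(a)** The intersection of an algebraic set $X$ with any number of hypersurfaces of degree at most $D$ has degree at most $\deg(X)\,D^{\dim X}$ [8, Proposition 2.3].
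- **(b)** The Zariski closure of the image of $X$ under a linear map has degree at most $\deg X$ [7, Lemma 2].

Let
$$X=\{(\vec c,\vec x):F_{ij}(\vec c)=G(\vec c)\,x_ix_j\text{ for all }i\le j\},\qquad X^\circ=X\cap\{G\ne0\}.$$
Let $Y$ be the closure of the projection of $X^\circ$ to the coordinates $\vec x$. We bound $\dim Y$ from both sides.

**Lower bound on the dimension.** The set $X$ is cut out by equations of degree at most 3 in $L+n$ variables. By (a), $\deg X\le3^{L+n}$. The closure of $X^\circ$ is a union of components of $X$, so (b) gives $\deg Y\le3^{L+n}$.

Every plaintext has an encryption, so $S^n\subseteq Y$. Intersect $Y$ with the $n$ hypersurfaces $\prod_{s\in S}(x_i-s)=0$. By (a),
$$|S|^n\le3^{L+n}\,|S|^{\dim Y},\qquad\text{that is,}\qquad \dim Y\ge n-\frac{L+n}{\log_3|S|}.\tag{9}$$

**Upper bound on the dimension.** Let $Z$ be the projection of $X^\circ$ to $(\vec c_1,\vec x)$, which is a constructible set. Fix $\vec c_1$. By (2), the vector $(F_{ij}(\vec c))_{i\le j}$ is an affine function of $(\vec c_2,\vec c_T)$. Its values therefore span a linear space $\Lambda$ of dimension at most $L+1$.

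Since $G\ne0$ on $X^\circ$, the fibre of $Z$ above $\vec c_1$ is contained in
$$Z_\Lambda=\{\vec x:(x_ix_j)_{i\le j}\in\Lambda\}.$$
Let $t=\dim Z_\Lambda$. Some $t$ coordinates are algebraically independent on a component of $Z_\Lambda$. Their $t(t+1)/2$ quadratic monomials are then linearly independent as functions on $Z_\Lambda$. This forces $t(t+1)/2\le\dim\Lambda\le L+1$, so $t\le\sqrt{2L+2}$.

As this holds for every $\vec c_1$, the theorem on the dimension of fibres gives
$$\dim Y\le\dim Z\le L_1+\sqrt{2L+2}.\tag{10}$$

Combining (9) and (10) proves the bound on $L_1$. Exchanging the two source groups proves it for $L_2$. Finally, either $L>2n$, or adding the two bounds gives
$$L\ \ge\ 2n-2\sqrt{4n+2}-\frac{6n}{\log_3|S|}.$$
In both cases $L\ge(2-o(1))n$ as $n,|S|\to\infty$. ∎
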